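# Iterated Monotone Limits in Linear Programming Problems over Borel Cones

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and problem setting

This paper examines how far one can get by applying convergence theorems for monotone limits of linear programs repeatedly. We construct a $G_\delta$ convex cone in $R^4$ whose square cannot be obtained from closed cones by iterated monotone limits unless, at some step, the values of a bounded program fail to converge to the value of the limit program. For products of Borel cones of dimension at most three, such a failure can always be avoided.

Let $X$ and $Z$ be finite dimensional Euclidean spaces, with inner products $((\ ,\ ))$. Every cone is understood to be convex and to contain $0$. We write $R_0^m$ for the positive orthant and $\mathbb N=\{1,2,\dots\}$. A *program over $P$* is a quintuple $(A,P,Q,y_0,z_0)$, where $A:X\to Z$ is linear, $P\subset X$ and $Q\subset Z$ are cones, $y_0\in X$ and $z_0\in Z$. Its constraint set and its value are

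$$K=\{x\in X;\ Ax-z_0\in Q\},\qquad M=\inf\{((x,y_0));\ x\in P\cap K\},$$

where $\inf\emptyset=\infty$. We call the program *bounded* if $Q$ is closed and $K$ is bounded. We call it *elementary* if it is bounded, $Q=R_0^m$ for some $m$, and $M$ is finite.

Replace $P$ by cones $P_n$, keep the other data fixed, and denote the resulting values by $M_n$. We use two of the conditions of M. Yamasaki [13], with his numbering:

- (I) $P_n\subset P_{n+1}$ and $P=\bigcup_n P_n$.
- (IV) $P_{n+1}\subset P_n$ and $P=\bigcap_n P_n$.

Under (I) one always has $\lim M_n=M$ ([13], Corollary of Theorem 1). Under (IV) this holds for bounded programs if the $P_n$ are closed ([13], Theorem 5). Since (I) leads out of the class of closed cones, the second result cannot in general be applied after the first. We ask whether it has an extension to non-closed cones which is wide enough to reach every Borel cone. To cover all such extensions at once, we admit every decreasing sequence for which the conclusion is true.

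A sequence satisfying (IV) is called *exact* for a class of programs if $\lim M_n=M$ for each program over $P$ in that class. A *chain* for $P$ is a countable well-ordered family $\{P_\alpha;\ \alpha\le\gamma\}$ of cones in $X$, with $P_\gamma=P$, in which each term is either closed or the limit, under (I) or (IV), of a specified sequence of earlier terms. Thus a chain depends on the cone alone, and not on the other data. We write

$$P\in\mathcal A,\qquad P\in\mathcal B,\qquad P\in\mathcal B_0$$

if $P$ has a chain whose decreasing sequences are exact for all programs, for bounded programs, or for elementary programs, respectively. Clearly $\mathcal A\subset\mathcal B\subset\mathcal B_0$, and these classes consist of Borel cones. Our results are the following.

1. Every finite product of Borel cones of dimension at most three belongs to $\mathcal A$ (Theorem 1).
2. With each Borel function $f$ from a compact subset of $[0,1]$ into $[0,1]$ we associate a cone $P_f\subset R^4$, which belongs to $\mathcal B$. The product $P_f\times P_g$ belongs to $\mathcal B_0$ if and only if $f$ or $g$ can be decomposed into countably many continuous functions (Theorems 2 and 4). This gives $G_\delta$ cones outside $\mathcal B_0$ in $R^4\times R^4$ and in $R^7$ (Example 1).
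3. The obstruction concerns the intermediate steps only. Every Borel cone can be generated from polyhedral cones so that the same limits, performed on the values, yield the correct final value. Here $Q$ is an orthant and the program satisfies a recession condition, which holds for all elementary programs (Theorem 3).

The generation of convex sets by (I) and (IV), without regard to values, is a problem of V. L. Klee. After work of C. A. Rogers [10] and D. G. Larman [7], D. Preiss [9] proved that every convex Borel set in $R^d$ is generated in this way from closed convex sets. His theorem was extended by P. Holický [3] and made uniform by V. Gregoriades [2]. Theorem 3 strengthens it for cones, and its proof adapts Preiss's separation argument. Theorem 4 shows that the corresponding step-by-step strengthening is false. Placing a prescribed set on the boundary of a convex body is a familiar device in this subject (cf. [4; 10]). The function in Example 1 is a variant of Pawlikowski's function [1]. The notion of program is that of K. S. Kretschmer [6].

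## § 2. Preliminaries

We collect the facts from descriptive set theory that will be needed. Every nonempty Borel set in a Polish space is a continuous image of $\mathbb N^{\mathbb N}$. By the monotone class theorem, a family of subsets of a compact metric space contains all Borel sets if it contains the $F_\sigma$ sets and is closed under limits of monotone sequences.

PROPOSITION 1. *Let $T$ be a Polish space. If a Borel set in $T\times R^d$ has a convex section over each point of $T$, then its projection to $T$ is Borel.*

This is a known consequence of the Arsenin–Kunugui theorem ([5], 18.18), by which a Borel set with $\sigma$-compact sections has a Borel projection. One removes the $d$ coordinates one at a time; the sections involved are intervals.

PROPOSITION 2 ([5], 8.41 and 21.6). *Let $T$ be a Polish space and let $N\subset T\times T$ be a difference of two analytic sets. If $\{a;\ (a,b)\in N\}$ is nowhere dense for every $b$, then $N$ is meagre.*

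A function is *$\sigma$-continuous* if its domain is the union of countably many sets, to each of which it has a continuous restriction. Let $\Xi=(\mathbb N\cup\{\infty\})^{\mathbb N}$, each factor being the one-point compactification of $\mathbb N$. Pawlikowski's function $\Pi:\Xi\to\mathbb N^{\mathbb N}$ is given by $(\Pi\xi)_k=\xi_k+1$ if $\xi_k<\infty$, and $(\Pi\xi)_k=1$ otherwise.

PROPOSITION 3. *Let $\Theta$ be a compact metric space and let $f:\Theta\to[0,1]$ be a Borel function which is not $\sigma$-continuous. Then there are topological embeddings $j:\Xi\to\Theta$ and $\psi:\mathbb N^{\mathbb N}\to[0,1]$ such that $f\circ j=\psi\circ\Pi$.*

This is due to S. Solecki [12] for functions of the first Baire class. It was extended to Borel functions by J. Zapletal and by J. Pawlikowski and M. Sabok [8]. It is not needed for the explicit cones of Example 1.

## § 3. The case where the values converge at every step

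Countably many chains can be placed one after another. Hence each of $\mathcal A$, $\mathcal B$ and $\mathcal B_0$ is closed under (I), and under those limits (IV) which are exact for the corresponding programs. We denote by $\operatorname{cone}E$ the cone generated by $E$. By Carathéodory's theorem it is $F_\sigma$ whenever $E$ is.

LEMMA 1. *A sequence satisfying* (IV) *is exact for all programs (resp. for bounded programs) if and only if every convex (resp. compact convex) set disjoint from $P$ is disjoint from some $P_n$.*

PROOF. Every convex set $K$ is a constraint set: take $Ax-z_0=(x,1)$ and $Q=\operatorname{cone}(K\times\{1\})$. If $K$ is compact, then $Q$ is closed. Taking $y_0=0$ proves the necessity. Conversely, let $r<M$. The set $\{x\in K;\ ((x,y_0))\le r\}$ is disjoint from $P$, and hence from $P_n$ for large $n$. Therefore $r\le M_n\le M$ for large $n$.

LEMMA 2. *Let $P'\in\mathcal A$. If $P\in\mathcal A$ (resp. $P\in\mathcal B$), then $P\times P'\in\mathcal A$ (resp. $P\times P'\in\mathcal B$).*

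PROOF. Let $L$ be a cone and let $K$ be a convex set disjoint from $P\times L$. The projection of $K\cap(X\times L)$ to $X$ is convex and disjoint from $P$. It is compact if $K$ is compact and $L$ is closed. By Lemma 1, multiplication by an arbitrary cone therefore preserves exactness for all programs, and multiplication by a closed cone preserves exactness for bounded programs.

Multiplying a chain for $P$ by a closed cone $L$, we find that $P\times L$ lies in the asserted class. Now multiply a chain for $P'$ by $P$. Its closed terms become members of that class and its decreasing sequences remain exact. The assertion follows by induction along the chain.

For a cone $P$ we put

$$V=P\cap(-P),\qquad \Sigma=\{x\in P\cap V^\perp;\ \|x\|=1\},\tag{1}$$

so that $P=V+\operatorname{cone}\Sigma$. The convex hull of $\Sigma$ does not contain $0$, for otherwise some point of $\Sigma$ would lie in $V$.

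LEMMA 3. *Every $F_\sigma$ cone is an increasing union of a sequence of closed cones, and hence belongs to $\mathcal A$.*

PROOF. Write $\Sigma$ as an increasing union of compact sets $H_n$. The convex hull of $H_n$ is a compact subset of $V^\perp\setminus\{0\}$, so $V+\operatorname{cone}H_n$ is closed. These cones increase to $P$.

THEOREM 1. *Every finite product of Borel cones of dimension at most three belongs to $\mathcal A$.*

PROOF. By Lemma 2 it suffices to treat one Borel cone $P\subset R^3$. Every cone of dimension at most two is $F_\sigma$. If $\overline P$ is polyhedral, then $P$ is the union of the relative interior of $\overline P$ and finitely many such cones, and Lemma 3 applies.

Otherwise $\overline P$ has dimension three and contains no line, so it has a compact planar base. The set $\Omega$ of extreme points of this base is compact, and $\overline P$ has at most countably many two-dimensional faces. Let $W$ be the union of the interior of $\overline P$ and the intersections of $P$ with these faces. Then $W$ is an $F_\sigma$ subset of $P$. For $E\subset\Omega$ put
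$$P[E]=\operatorname{cone}(W\cup E).$$
We have $P=P[P\cap\Omega]$, and $P[E]\in\mathcal A$ if $E$ is $F_\sigma$.

Let $\{E_n\}$ be monotone with limit $E$, and let $F$ be a proper face of $\overline P$. The cone $P[E_n]\cap F$ is generated by $(W\cup E_n)\cap F$, and $F$ contains at most two points of $\Omega$. Hence

$$P[E_n]\cap F=P[E]\cap F\quad\text{for large }n.\tag{2}$$

In particular, $P[E]$ is the monotone limit of $\{P[E_n]\}$. A convex set disjoint from $P[E]$ misses the interior of $\overline P$, so its intersection with $\overline P$ lies in one proper face. By (2) it is disjoint from $P[E_n]$ for large $n$. By Lemma 1, the family $\{E;\ P[E]\in\mathcal A\}$ is thus closed under monotone limits. It therefore contains the Borel set $P\cap\Omega$.

We turn to dimension four. Put

$$O=\{(u,v,t);\ u^2<v<2,\ |t|<2\},\qquad U=\{\rho(1,c);\ \rho>0,\ c\in O\}.$$

Let $G\subset[0,1]\times(-2,2)$, and denote its section over $\theta$ by $G_\theta$. Define

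$$P(G)=U\cup\bigcup_{\theta\in[0,1]}\operatorname{cone}\{(1,\theta,\theta^2,t);\ t\in G_\theta\}.$$

We call the terms of the last union *sectors*. They lie in the boundary of the open convex set $U$. By the strict convexity of $\theta^2$, the open segment between nonzero points of different sectors lies in $U$. Hence $P(G)$ is a cone.

For a compact set $\Theta\subset[0,1]$ and a Borel function $f:\Theta\to[0,1]$, let $P_f=P(\operatorname{graph}f)$. Its section at first coordinate $1$ is

$$C_f=O\cup\{(\theta,\theta^2,f(\theta));\ \theta\in\Theta\}.$$

In what follows, $f$ and $g$ always denote functions of this kind, possibly with different domains.

LEMMA 4. *Let $\{G_n\}$ decrease to $G$.*

(a) *If $\{(G_n)_\theta\}$ is eventually constant for each $\theta$, then $\{P(G_n)\}$ decreases to $P(G)$ and is exact for all programs.*

(b) *If each $(G_n)_\theta$ is a compact interval or empty, then $\{P(G_n)\}$ decreases to $P(G)$ and is exact for bounded programs.*

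PROOF. In both cases each sector of $P(G_n)$ decreases to the corresponding sector of $P(G)$. A convex set $K$ disjoint from $P(G)$ misses $U$ and $0$, so it meets at most one sector of $P(G_1)$. The corresponding sectors of the $P(G_n)$ are eventually constant in case (a) and closed in case (b). Hence $K$ misses one of them, provided in case (b) that $K$ is compact. Lemma 1 applies.

THEOREM 2. *For every Borel function $f$ we have $P_f\in\mathcal B$. If $f$ is $\sigma$-continuous, then $P_f\in\mathcal A$.*

PROOF. Let $H_1,\dots,H_k$ be compact subsets of $[0,1]\times(-2,2)$. We first show that

$$P\Big(\bigcup_{i=1}^k \big(H_i\cap(E_i\times R)\big)\Big)\in\mathcal A\tag{3}$$

for all Borel sets $E_1,\dots,E_k\subset[0,1]$. If the $E_i$ are $F_\sigma$, this follows from Lemma 3. If all but one of them are fixed, then (3) is preserved under monotone limits of the remaining one, by (I) and Lemma 4 (a). Applying the monotone class theorem $k$ times, we obtain (3).

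Now put

$$G_n=\bigcup_{i=0}^{2^n}\{\theta;\ i\le 2^nf(\theta)<i+1\}\times[\,i2^{-n},(i+1)2^{-n}].\tag{4}$$

These sets decrease to the graph of $f$, and $P(G_n)\in\mathcal A$ by (3). Lemma 4 (b) gives $P_f\in\mathcal B$.

Suppose that $\Theta=\bigcup_i\Theta_i$ and that each $f|\Theta_i$ is continuous. Let $H_i$ be the closure of the graph of $f|\Theta_i$, and put
$$E_i=\{\theta\in\Theta;\ (H_i)_\theta=\{f(\theta)\}\}.$$
Then $E_i\supset\Theta_i$. Moreover $E_i$ is Borel, since the maximum and the minimum of $(H_i)_\theta$ are semicontinuous on the projection of $H_i$. The cones in (3) increase to $P_f$ as $k\to\infty$. Hence $P_f\in\mathcal A$.

## § 4. The case where only the final value is required

Here we perform the limits on the values themselves, and do not ask that the intermediate results be the values over the intermediate cones.

Let $\mathcal L$ be the set of polyhedral cones in $X=R^d$. Let $\Phi$ be the set of functions $\varphi:\mathcal L\to[-\infty,\infty]$ such that $L\subset L'$ implies $\varphi(L)\ge\varphi(L')$. Let $\Lambda$ be the smallest set of maps $\lambda:\Phi\to[-\infty,\infty]$ which contains the evaluations $\varphi\mapsto\varphi(L)$ and is closed under pointwise limits of non-decreasing sequences and of non-increasing sequences. Its elements will be called *iterated monotone limits*.

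By induction, each $\lambda\in\Lambda$ preserves order and constants. Moreover, if $\chi\in\Phi$ takes values in $\{0,1\}$ and $h:\{0,1\}\to[-\infty,\infty]$ is non-decreasing, then

$$\lambda(\chi)\in\{0,1\},\qquad \lambda(h\circ\chi)=h(\lambda(\chi)).\tag{5}$$

For $x\in X$, let $\chi_x(L)$ be $0$ if $x\in L$ and $1$ otherwise. Put $P_\lambda=\{x;\ \lambda(\chi_x)=0\}$. The evaluation at $L$ gives $P_\lambda=L$. If $\lambda_n$ decreases (resp. increases) to $\lambda$, then $P_{\lambda_n}$ and $P_\lambda$ satisfy (I) (resp. (IV)). Thus the construction of $\lambda$ generates the cone $P_\lambda$ from polyhedral cones.

THEOREM 3. *For every Borel cone $P$ there is $\lambda\in\Lambda$ with $P_\lambda=P$ and the following property. Let $(A,P,R_0^m,y_0,z_0)$ be any program such that*

$$x\in P,\quad Ax\in R_0^m,\quad ((x,y_0))\le0\qquad\text{imply}\qquad x=0.\tag{R}$$

*Let $\varphi(L)$ be the value of the finite program $(A,L,R_0^m,y_0,z_0)$. Then $\lambda(\varphi)=M$.*

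Condition (R) holds whenever $K$ is nonempty and bounded, and so for all elementary programs.

For the proof, consider the matrices with $d$ columns. They form a Polish space, the disjoint union of the spaces $R^{m\times d}$. For such a matrix $B$ put $K_B=\{x;\ Bx\ge0\}$. Let $\chi_B(L)$ be $1$ if $L\cap K_B=\{0\}$ and $0$ otherwise. We say that $\lambda\in\Lambda$ *separates* a set $E\subset X$ from a set $\mathcal D$ of matrices if $E\subset P_\lambda$ and $\lambda(\chi_B)=1$ for all $B\in\mathcal D$.

LEMMA 5. *Let $E_1\subset E_2\subset\cdots$. If $E_k$ can be separated from $\mathcal D_n$ for all $k$ and $n$, then $\bigcup_kE_k$ can be separated from $\bigcup_n\mathcal D_n$.*

PROOF. Put $\varphi_L(L')=\varphi(L\cap L')$, and define
$$(\lambda*\mu)(\varphi)=\lambda\big(L\mapsto\mu(\varphi_L)\big).$$
The product of the evaluations at $L$ and $L'$ is the evaluation at $L\cap L'$. By induction on $\mu$ when $\lambda$ is an evaluation, and then by induction on $\lambda$, we see that $\lambda*\mu\in\Lambda$. The product is associative and monotone in each factor, and $P_{\lambda*\mu}\supset P_\lambda\cap P_\mu$. Since $\varphi_L\ge\varphi(L)$ and $\varphi_L\ge\varphi$, we have $\lambda*\mu\ge\lambda$ and $\lambda*\mu\ge\mu$.

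Let $\lambda_{kn}$ separate $E_k$ from $\mathcal D_n$. Fix a linear order on $\mathbb N^2$. Let $\mu_{ij}$ be the product, in this order, of the $\lambda_{kn}$ with $i\le k\le i+j$ and $n\le j$. Inserting a factor cannot decrease a product, so
$$\mu_{ij}\le\mu_{i,j+1},\qquad \mu_{i+1,j}\le\mu_{i,j+1}.$$
Hence $\mu_i=\lim_j\mu_{ij}$ belongs to $\Lambda$ and $\mu_{i+1}\le\mu_i$. Each $\mu_i$ separates $E_i$ from $\bigcup_n\mathcal D_n$. Therefore $\lim_i\mu_i$ has the required property.

PROOF OF THEOREM 3. We use the notation (1). If $\Sigma$ is empty, we take the evaluation at $P=V$. Assume that $\Sigma$ is nonempty, and put
$$\mathcal D=\{B;\ P\cap K_B=\{0\}\}.$$
This set is nonempty. Its complement is the union of the projections of the $2d$ sets $\{(B,x);\ x\in P\cap K_B,\ \pm x_i>0\}$. So $\mathcal D$ is Borel by Proposition 1.

We claim that $V\cup\Sigma$ can be separated from $\mathcal D$. Choose continuous surjections $p:\mathbb N^{\mathbb N}\to\Sigma$ and $q:\mathbb N^{\mathbb N}\to\mathcal D$. For $s\in\mathbb N^n$ put
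$$E_s=V\cup p(\{\zeta;\ \zeta_i\le s_i\text{ for }i\le n\}),\qquad \mathcal D_s=q(\{\zeta;\ \zeta_i=s_i\text{ for }i\le n\}).$$
If the claim is false, repeated use of Lemma 5 gives $\xi,\eta\in\mathbb N^{\mathbb N}$ such that $E_{\xi|n}$ cannot be separated from $\mathcal D_{\eta|n}$ for any $n$.

Put $B=q(\eta)$ and $H=p(\{\zeta;\ \zeta_i\le\xi_i\text{ for all }i\})$. The convex hull of $H$ is compact. It is disjoint from the polyhedral cone $K_B+V$. Indeed, if it contained $c=x+v$ with $x\in K_B$ and $v\in V$, then $x=c-v\in P$. This would give $x=0$ and $c\in V\cap V^\perp=\{0\}$, which is impossible.

Choose a polytope $T$ which is disjoint from $K_B+V$ and contains $H$ in its interior. The polyhedral cone $L=V+\operatorname{cone}T$ satisfies $L\cap K_B=\{0\}$. By compactness of the unit sphere, the same holds for all matrices near $B$, and hence for all members of $\mathcal D_{\eta|n}$ when $n$ is large.

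Also $E_{\xi|n}\subset L$ for large $n$. Otherwise there would be $\zeta^n$ with $\zeta_i^n\le\xi_i$ for $i\le n$ and $p(\zeta^n)\notin T$. A subsequence would converge to some $\zeta$ with $p(\zeta)\in H$, contrary to the choice of $T$. Thus the evaluation at $L$ separates $E_{\xi|n}$ from $\mathcal D_{\eta|n}$ for large $n$. This contradiction proves the claim.

Let $\lambda$ separate $V\cup\Sigma$ from $\mathcal D$. Then $P\subset P_\lambda$. If $x\notin P$, the ray through $x$ is $K_B$ for some $B\in\mathcal D$, and $\chi_x=\chi_B$. Hence $P_\lambda=P$.

Now consider a program satisfying (R). For $x\in P\cap K$ we have $\varphi\le h\circ\chi_x$, where $h(0)=((x,y_0))$ and $h(1)=\infty$. By (5), $\lambda(\varphi)\le M$.

For a real number $r<M$, the set
$$\{x;\ Ax\ge\tau z_0\text{ and }((x,y_0))\le\tau r\text{ for some }\tau\ge0\}$$
is a polyhedral cone $K_B$. For a point of $P\cap K_B$, the case $\tau>0$ is excluded by $r<M$, and the case $\tau=0$ gives $x=0$ by (R). So $B\in\mathcal D$.

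Suppose that $L\cap K_B=\{0\}$. A point $x\in L\cap K$ with $((x,y_0))\le r$ would be $0$, and hence would lie in $P$, contrary to $r<M$. Thus $\varphi(L)\ge r$. This shows that $\varphi\ge h\circ\chi_B$, where $h(0)=-\infty$ and $h(1)=r$. By (5), $\lambda(\varphi)\ge r$. Since $r<M$ was arbitrary, $\lambda(\varphi)=M$.

## § 5. Counter examples

We now show that the number three in Theorem 1 cannot be raised, even if $\mathcal A$ is replaced by $\mathcal B_0$.

Let $\Xi_d$ be the set $\Xi$ with the product of the discrete topologies, which is again a Polish space (cf. [11]). Let $\varepsilon_k(\xi)$ be $1$ if $\xi_k=\infty$ and $0$ otherwise. The next lemma is the usual category argument for Pawlikowski's function.

LEMMA 6. *Let $E\subset\Xi$, and assume that every $\varepsilon_k|E$ is continuous for the topology of $\Xi$. Then $E$ is nowhere dense in $\Xi_d$.*

PROOF. Suppose that $E$ is dense in a basic open set $\{\xi;\ \xi_i=s_i\text{ for }i<k\}$ of $\Xi_d$. Choose $\xi\in E$ in this set with $\xi_k=\infty$. For $n>k$, choose $\xi^n\in E$ such that $\xi^n_k=n$ and $\xi_i^n=\xi_i$ for $i\le n$, $i\ne k$. Then $\xi^n\to\xi$ in $\Xi$, while $\varepsilon_k(\xi^n)=0$ and $\varepsilon_k(\xi)=1$. This is a contradiction.

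We write the points of $R^6$ as $(w,t,w',t')$ with $w,w'\in R^2$, and put $\pi(\theta)=(\theta,\theta^2)$. For $D\subset R^6$ define

$$\Gamma(D;a,b)=\{(t,t');\ (\pi(a),t,\pi(b),t')\in\overline{D\cap\{w'=\pi(b)\}}\,\},$$

$$\Gamma'(D;a,b)=\{(t,t');\ (\pi(a),t,\pi(b),t')\in\overline{D\cap\{w=\pi(a)\}}\,\}.$$

LEMMA 7. *Assume that neither $f$ nor $g$ is $\sigma$-continuous. For any countable family of Borel sets $D\subset R^6$, there are points $a$ and $b$ in the domains of $f$ and $g$ such that none of the sets $\Gamma(D;a,b)$ and $\Gamma'(D;a,b)$ equals $\{(f(a),g(b))\}$.*

PROOF. Fix $D$, and let $N$ be the set of $(a,b)$ with $\Gamma(D;a,b)=\{(f(a),g(b))\}$. The relation $(t,t')\in\Gamma(D;a,b)$ says that, for every $n$, some point of $D\cap\{w'=\pi(b)\}$ lies within $1/n$ of $(\pi(a),t,\pi(b),t')$. It is therefore analytic in $(a,b,t,t')$. So both the condition that $\Gamma(D;a,b)$ contain $(f(a),g(b))$ and the condition that it contain another point are analytic. Hence $N$ is a difference of two analytic sets.

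For fixed $b$, the restriction of $f$ to $N^b=\{a;\ (a,b)\in N\}$ is continuous. In fact, let $a_n\to a$ in $N^b$, and let $t$ be a cluster value of $\{f(a_n)\}$. The points $(\pi(a_n),f(a_n),\pi(b),g(b))$ lie in the closure of $D\cap\{w'=\pi(b)\}$. Hence $(t,g(b))\in\Gamma(D;a,b)$, and $t=f(a)$.

Let $j$ and $j'$ be the embeddings of $\Xi$ given by Proposition 3 for $f$ and $g$. Then $\Pi$, and with it every $\varepsilon_k$, has a continuous restriction to $j^{-1}(N^b)$. By Lemma 6 and Proposition 2, the set $(j\times j')^{-1}(N)$ is meagre in $\Xi_d\times\Xi_d$. The same argument applies to $\Gamma'$, with the variables interchanged. By Baire's theorem, these countably many meagre sets do not cover $\Xi_d\times\Xi_d$.

THEOREM 4. *Assume that neither $f$ nor $g$ is $\sigma$-continuous. Let $P\subset X$ be a cone such that $\iota^{-1}(P)=C_f\times C_g$ for some injective affine map $\iota:R^6\to X$. Then $P\notin\mathcal B_0$. In other words, every chain for $P$ contains a decreasing sequence for which some elementary program has $\lim M_n<M$.*

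PROOF. Suppose that $\{P_\alpha;\ \alpha\le\gamma\}$ is a chain for $P$ whose decreasing sequences are exact for elementary programs. Put
$$D_\alpha=\iota^{-1}(P_\alpha)\cap[-2,2]^6.$$
These are convex Borel sets, and $D_\gamma=C_f\times C_g$. Each is closed or a monotone limit of earlier ones. If $D_n\downarrow D$ is one of the decreasing sequences which occur, then

$$\lim_{n\to\infty}\ \sup_{D_n\cap K}\ell=\sup_{D\cap K}\ell\tag{6}$$

for every affine function $\ell$ and every closed convex polyhedron $K$ meeting $D$. Indeed, the polytope $\iota(K\cap[-2,2]^6)$ is the constraint set of an elementary program.

Choose $(a,b)$ by Lemma 7 for the family $\{D_\alpha\}$. Translate the coordinates so that $(\pi(a),f(a),\pi(b),g(b))$ becomes the origin. Then neither of the sets $\Gamma$ and $\Gamma'$ belonging to any $D_\alpha$ equals $\{(0,0)\}$.

Write $|w|=|w_1|+|w_2|$. We call a set $D$ *thin* if $0\in D$ and there is $\kappa\ge0$ such that

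$$|t'|\le\kappa|w|\quad\text{on }D\cap\{w'=0\},\tag{7}$$

$$|t|\le\kappa|w'|\quad\text{on }D\cap\{w=0\}.\tag{8}$$

A thin set meets the plane $\{w=w'=0\}$ only at the origin. The only point of $C_f$ over $\pi(a)$ is $(\pi(a),f(a))$, and similarly for $C_g$. Hence $D_\gamma$ is thin, with $\kappa=0$.

Let $D$ be the first thin term of $\{D_\alpha\}$. It is not closed, for otherwise its set $\Gamma$ would be $\{(0,0)\}$. It is not an increasing limit of earlier terms, for one of those would contain $0$ and so be thin. Hence $D$ is the limit of a decreasing sequence $\{D_n\}$ of earlier terms satisfying (6). We shall obtain a contradiction by proving that $D_n$ is thin for large $n$.

Regard
$$E=D\cap\{w'=0\},\qquad E_n=D_n\cap\{w'=0\}$$
as convex sets in the space $R^4$ with coordinates $(w,t,t')$. The inequality in (7) holds on $\overline E$, so the set $\Gamma$ of $D$ lies in the line $t'=0$. It contains $(0,0)$ and, by the choice of $(a,b)$, a point $(\sigma,0)$ with $\sigma\ne0$. Changing the sign of $t$ if necessary, we assume $\sigma>0$. By convexity,

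$$J=\{(0,t,0);\ \sigma/2\le t\le\sigma\}\subset\overline E\subset\overline{E_n}.\tag{9}$$

Consider the polyhedron
$$K=\{(w,t,t');\ t'\ge(\kappa+1)|w|\}.$$
At a point of $E\cap K$, (7) gives $w=0$ and $t'=0$, and then (8) gives $t=0$. Thus $E\cap K=\{0\}$. By (6), applied to $\ell=t$, the set $E_n$ is disjoint from
$$K'=K\cap\{t\ge\sigma/2\}$$
for large $n$.

For such $n$, take a non-constant affine function $h$ on $R^4$ with $h\le0$ on $E_n$ and $h\ge0$ on $K'$. Since $J\subset K'$, it follows from (9) that $h$ vanishes on $J$, and hence on the whole $t$-axis. Therefore
$$h(w,t,t')=((c,w))+c_0t'$$
for some $c\in R^2$ and $c_0\in R$. The point $(0,\sigma,1)$ is interior to $K'$, so $c_0=h(0,\sigma,1)>0$. Consequently there is $\kappa_n$ such that $t'\le\kappa_n|w|$ on $E_n$.

The same argument with $-t'$ in place of $t'$ bounds $-t'$. Thus $D_n$ satisfies (7) for all large $n$, with a constant depending on $n$. Interchanging $(w,t)$ with $(w',t')$ and using $\Gamma'$ in place of $\Gamma$, we obtain (8) for all large $n$. Since $0\in D\subset D_n$, the set $D_n$ is thin for large $n$. This contradicts the choice of $D$.

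COROLLARY. *The following are equivalent:* (i) $P_f\times P_g\in\mathcal B$; (ii) $P_f\times P_g\in\mathcal B_0$; (iii) *$f$ or $g$ is $\sigma$-continuous. Moreover, $P_f\in\mathcal A$ if and only if $f$ is $\sigma$-continuous.*

PROOF. Clearly (i) implies (ii). Theorem 4, with $\iota(c,c')=((1,c),(1,c'))$, shows that (ii) implies (iii). Theorem 2 and Lemma 2 show that (iii) implies (i). If $P_f\in\mathcal A$, then $P_f\times P_f\in\mathcal A$ by Lemma 2, so $f$ is $\sigma$-continuous. The converse is contained in Theorem 2.

The failure occurs already for very simple Borel cones.

EXAMPLE 1. Identify the zero-dimensional compact metrizable space $\Xi$ with a compact subset of $[0,1]$, and put

$$f(\xi)=\sum_{k=1}^\infty3^{-k}\varepsilon_k(\xi).$$

Each $\varepsilon_k(\xi)$ depends continuously on the number $f(\xi)$. By Lemma 6, every set to which $f$ has a continuous restriction is nowhere dense in $\Xi_d$. Hence $f$ is not $\sigma$-continuous. For this function, the identity map can serve as $j$ and $j'$ in the proof of Lemma 7.

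Since $f$ is upper semicontinuous, its graph is $G_\delta$ and the sets $G_n$ in (4) are $F_\sigma$. Thus $P_f\times P_f$ is a $G_\delta$ cone. It is the decreasing limit of the cones $P(G_n)\times P(G_n)$, each of which is an increasing limit of closed cones. Nevertheless
$$P_f\in\mathcal B,\qquad P_f\times P_f\notin\mathcal B_0.$$
The subcone of $P_f\times P_f$ on which the first coordinates of the two factors agree is a $G_\delta$ cone in $R^7$, and Theorem 4 applies to it as well.

Suppose, then, that closedness in Theorem 5 of [13] is replaced by any condition on $\{P_n\}$ which guarantees $\lim M_n=M$ for elementary programs. The resulting theorem, combined with (I) and iterated transfinitely, reaches neither of these two cones.

By Theorem 1, four is the least dimension of the factors for which such a product exists. The least dimension of a single Borel cone outside $\mathcal B_0$ lies between four and seven; we have not determined it.

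The last example shows that (R) cannot be omitted from Theorem 3.

EXAMPLE 2. Let
$$P=\{(x_0,x_1,x_2);\ x_0\ge0,\ x_2\ge0,\ x_1^2\le x_0x_2\},$$
and let $\lambda\in\Lambda$ satisfy $P_\lambda=P$. By induction on $\lambda$, there is a countable set $\mathcal L_0\subset\mathcal L$ such that $\varphi\le\varphi'$ on $\mathcal L_0$ implies $\lambda(\varphi)\le\lambda(\varphi')$. A plane through $0$ contains at most two of the points $(1,\theta,\theta^2)$. So we can choose such a point $\bar x$ lying on the boundary of no member of $\mathcal L_0$.

Take $y_0=0$, and let $K$ be the line $\{\rho\bar x+(0,1,2\theta);\ \rho\in R\}$. On $K$ we have $x_0x_2-x_1^2=-1$, so $M=\infty$. On the other hand, every $L\in\mathcal L_0$ which contains $\bar x$ contains it in its interior, and therefore meets $K$. Hence $\varphi\le h\circ\chi_{\bar x}$ on $\mathcal L_0$, where $h(0)=0$ and $h(1)=\infty$. By (5), $\lambda(\varphi)\le0<M$.
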